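# A Speed Limit for Lower-Bound Methods in Local Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fan and Zhang (2005) compute local logistic regression estimates by repeatedly maximizing a global quadratic lower bound on the log-likelihood. We determine how far this scheme can be accelerated by choosing better quadratic bounds. For every full-rank design and every choice of bounds, the weighted mean absolute logit of an iteration started at zero grows at most linearly in the number of steps.

We then consider local polynomials of fixed degree $p\ge1$, started at zero, on designs whose kernel weights are spread out down to scale $\varepsilon$. We count the steps needed, for the worst responses, to bring the normalized log-likelihood within $\varepsilon$ of its supremum. For the scheme of Fan and Zhang the exact order is $\varepsilon^{-(2p+1)}$, and no fixed bounding matrix does better. Up to logarithmic factors, the order is $\varepsilon^{-(p+1)}$ for the Jaakkola–Jordan iteration, and no choice of quadratic bounds guarantees a smaller exponent at all accuracies simultaneously. If the bounds may be tailored to the data and to a single $\varepsilon$, the optimal order is $\varepsilon^{-p}$, again up to logarithmic factors, and it is attained by bounds looser than those of Jaakkola and Jordan. All lower bounds on the number of steps hold on data for which the maximum likelihood estimate exists. For an equispaced design, we also bound from below the worst-case prediction error of the stopped scheme under every differentiable, strictly concave Bregman generator.

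**Short title**: A Speed Limit for Lower-Bound Methods

## 1 Introduction

A local logistic fit has no closed form, and it must be recomputed at every fitting point and every trial bandwidth. In some windows the two classes are nearly separated, and the Newton–Raphson iteration becomes unreliable. Fan and Zhang (2005, Section 4), following Böhning and Lindsay (1988), therefore replace the Hessian by a fixed matrix that bounds it from below. Each step of this lower-bound (LB) method maximizes a quadratic minorant of the local log-likelihood, so the likelihood never decreases. Their analysis leaves open how many steps are needed, and how many could be saved by better minorants.

Much is known about individual minorants. The bound of Jaakkola and Jordan (2000), abbreviated JJ below, adapts to the current iterate and is the tightest quadratic bound for a single observation (de Leeuw and Lange 2009). It yields the Pólya–gamma EM algorithm (Scott and Sun 2013), whose rate near the maximum is at least that of the LB method (Durante and Rigon 2019). Browne and McNicholas (2015) study sharp multivariate quadratic bounds, and Anceschi, Rigon, Zanella, and Durante (2024) give tighter bounds that are not quadratic.

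The global analyses known to us are of two kinds. Some give an error proportional to the squared distance to the solution divided by the number of steps (Mairal 2013; Beck 2015). Others give rates involving margins or condition numbers of the data (Freund, Grigas, and Mazumder 2018; Ji and Telgarsky 2019). On the negative side, Johndrow, Smith, Pillai, and Dunson (2019) prove that the related Pólya–gamma sampler is slow on imbalanced data. We know of no earlier result that limits all quadratic minorization schemes for logistic regression.

Our starting point is such a limit. It holds for every full-rank design in every dimension. The minorants need not be sums over observations, and they may be chosen with full knowledge of the data and of the solution. We complement it with a global bound for the JJ iteration that is nearly linear in the size of the logits, where the usual bound is quadratic.

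For local polynomial fitting from a zero start on a well-spread design, these results identify three exponents. Reaching accuracy $\varepsilon$ takes order $\varepsilon^{-(2p+1)}$ steps with a fixed matrix. Up to logarithmic factors, it takes $\varepsilon^{-(p+1)}$ steps under the best guarantee that is valid at all accuracies, and $\varepsilon^{-p}$ steps when the minorants are tailored to the data and to $\varepsilon$. In particular, using the tighter bound at every step can be slower by a factor of nearly $1/\varepsilon$. For $p=1$, the first exponent agrees with a known fact about Gaussian designs: the smallest eigenvalue of the logistic information decays like the inverse cube of the signal strength (see Chardon, Lerasle, and Mourtada 2024).

Section 2 defines the class of methods and states the speed limit. Section 3 gives two ways of approaching it. Section 4 derives the three exponents, and Section 5 turns to prediction error. All proofs are in the Appendix.

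## 2 Lower-Bound Methods

### 2.1 Weighted Logistic Likelihood

Let $Y_j\in\{0,1\}$ be responses with weights $w_j>0$ that sum to one, and put $s_j=2Y_j-1$. Throughout, the design matrix $\mathbf X$ has full column rank. For a vector of logits $\eta=\mathbf X\beta$, write
$$
\|\eta\|_1=\sum_jw_j|\eta_j|,\qquad \|\eta\|_2^2=\sum_jw_j\eta_j^2,\qquad \|\eta\|_\infty=\max_j|\eta_j|.
$$
Let $\phi(r)=\ln(1+e^{-r})$ and $\rho(r)=\ln\{2\cosh(r/2)\}$. The normalized negative log-likelihood is
$$
F(\beta)=\sum_jw_j\phi(s_j\eta_j)=G(\beta)-\frac12\sum_jw_js_j\eta_j,\qquad G(\beta)=\sum_jw_j\rho(\eta_j).\tag{2.1}
$$
Thus $F(0)=G(0)=\ln2$. The function $G$ measures the size of the logits, since
$$
\|\mathbf X\beta\|_1/2\le G(\beta)\le\|\mathbf X\beta\|_1/2+\ln2 .
$$
Put $F^*=\inf F$, and call $F(\beta)-F^*$ the *gap* at $\beta$.

Taking the $w_j$ proportional to kernel weights gives the local likelihoods of Fan and Zhang (2005), for both the univariate and the varying-coefficient model. Equal weights give ordinary logistic regression.

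### 2.2 Quadratic Minorants

A quadratic minorant of the log-likelihood is a quadratic upper bound on $F$.

**Definition 1.** A positive definite matrix $\mathbf M$ is *valid at* $\beta$ if
$$
F(\beta+v)\le F(\beta)+\nabla F(\beta)^Tv+v^T\mathbf Mv/2\quad\text{for all }v.\tag{2.2}
$$
A *minorization sequence* has $\beta_0=0$ and $\beta_{t+1}=\beta_t-\mathbf M_t^{-1}\nabla F(\beta_t)$, where $\mathbf M_t$ is valid at $\beta_t$. It has a *fixed matrix* if every $\mathbf M_t$ equals one matrix that is valid at all $\beta$. For a given sequence, $T(\varepsilon)$ is the first $t$ at which the gap is at most $\varepsilon$.

Nothing is assumed about how the matrices are found. Every minorization sequence is monotone, because (2.2) gives
$$
F(\beta_t)-F(\beta_{t+1})\ge\Delta_t^T\mathbf M_t\Delta_t/2,\qquad\Delta_t=\beta_{t+1}-\beta_t.\tag{2.3}
$$

The LB and JJ sequences use, respectively,
$$
\mathbf M_{\rm LB}=\tfrac14\mathbf X^T{\rm diag}\{w_j\}\mathbf X
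\qquad\text{and}\qquad
\mathbf M_{\rm JJ}(\beta)=\mathbf X^T{\rm diag}\{w_j\omega(\eta_j)\}\mathbf X,
$$
where $\omega(r)=\tanh(r/2)/(2r)$ and $\omega(0)=1/4$. We have $\mathbf M_{\rm JJ}(\beta)\le\mathbf M_{\rm LB}$, and any matrix that dominates a valid one is valid. Since $\nabla^2F(0)=\mathbf M_{\rm LB}$, the admissible fixed matrices are exactly those with $\mathbf M\ge\mathbf M_{\rm LB}$.

### 2.3 A Speed Limit

**Proposition 1.** *For all responses and every minorization sequence,*
$$
\sqrt{G(\beta_{t+1})}-\sqrt{G(\beta_t)}\le\sqrt{F(\beta_t)-F(\beta_{t+1})}.\tag{2.4}
$$
*Consequently $\|\mathbf X\beta_t\|_1\le(2\ln2)(1+\sqrt t)^2$.*

Inequality (2.4) does not use the starting value. It says that any growth of the logits must be accompanied by a gain in likelihood. Nearly separated data require large logits and offer very little gain once the boundary between the classes has been roughly located.

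## 3 Approaching the Speed Limit

In this section $C$ denotes an absolute constant.

### 3.1 The Jaakkola–Jordan Iteration

The standard analysis of gradient descent gives, for the LB sequence and any vector $b$,
$$
F(\beta_t)\le F(b)+\|\mathbf Xb\|_2^2/(8t).\tag{3.1}
$$
For the JJ sequence the square can be removed, at the cost of a logarithm. Define the design constant $\kappa=\max_{b\ne0}\|\mathbf Xb\|_\infty/\|\mathbf Xb\|_1$.

**Proposition 2.** *For all responses the following hold.*

*(a) For every $b$ and $t\ge1$, the JJ sequence satisfies*
$$
F(\beta_t)\le F(b)+\frac{\|\mathbf Xb\|_1\ln(1+\|\mathbf Xb\|_\infty)+\|\mathbf Xb\|_\infty+1}{t}.\tag{3.2}
$$

*(b) Let $t\ge2$, and let $\bar e$ be the average gap of the iterates $\beta_0,\dots,\beta_{t-1}$ of any minorization sequence. On the same data, the JJ sequence reaches a gap of at most $2\bar e+1/t$ within $C(\kappa+\ln t)\,t\ln t$ steps.*

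Part (b) is a comparison on each individual data set. When $\kappa$ is bounded, the JJ iteration matches the average performance of any competitor, up to a factor of two and the term $1/t$, at a logarithmic cost in time.

### 3.2 Looser Minorants

A competitor can nevertheless do much better at one prescribed step. Inequality (2.4) permits the logits to grow linearly if the gain in likelihood is spread evenly over the run. The next result shows that this can nearly be arranged.

**Proposition 3.** *Suppose that $\mathbf X$ has a constant column. Let $F(b)\le1/10$, $B=\max(1,\|\mathbf Xb\|_\infty)$, and $0<\varepsilon\le1/10$. Then some minorization sequence, with $\mathbf M_t\ge\mathbf M_{\rm JJ}(\beta_t)$ at every step, reaches $F(\beta_t)\le F(b)+3\varepsilon$ within*
$$
C\{B+\varepsilon^{-1}\ln(1/\varepsilon)\}\ln(B/\varepsilon)
$$
*steps.*

Apart from logarithms, (3.1), (3.2) and Proposition 3 thus require $B^2/\varepsilon$, $B/\varepsilon$ and $B+1/\varepsilon$ steps. The last sequence is constructed from $b$, so it is not a practical algorithm. Its role is to locate the limit of the class.

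## 4 Local Polynomial Fitting

Fix a degree $p\ge1$, a fitting point $x$, a bandwidth $h$ and a kernel $K$ supported on $[-1,1]$. Put $z_j=(X_j-x)/h$, take $w_j$ proportional to $K(z_j)$, and discard observations of zero weight. The logits are
$$
\eta_j=P_\beta(z_j),\qquad P_\beta(z)=(1,z,\dots,z^p)\beta .
$$
The rescaling by $h$ does not affect the logits produced by the iterations. We need one condition on the design.

**Condition (A).** The $z_j$ are distinct points of $[-1,1]$. For some $A\ge1$ and $\nu>0$, every interval $I$ satisfies $\sum_{z_j\in I}w_j\le A|I|+\nu$.

For the design $X_i=i/n$, the Epanechnikov kernel and an interior window with $nh\ge2$, the condition holds with an absolute $A$ and with $\nu$ of order $1/(nh)$. In this section the positive constants $c$, $C$ and $\varepsilon_0$ depend only on $p$ and $A$.

### 4.1 Sufficient Numbers of Steps

**Proposition 4.** *Assume Condition (A), $0<\varepsilon\le\varepsilon_0$ and $\nu\le\varepsilon_0\varepsilon$. For all responses, separable or not:*

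*(a) the LB sequence has $T(\varepsilon)\le C\varepsilon^{-(2p+1)}$;*

*(b) the JJ sequence has $T(\varepsilon)\le C\varepsilon^{-(p+1)}\ln(1/\varepsilon)$;*

*(c) some minorization sequence with $\mathbf M_t\ge\mathbf M_{\rm JJ}(\beta_t)$, depending on the data and on $\varepsilon$, has $T(\varepsilon)\le C\varepsilon^{-p}\ln^2(1/\varepsilon)$.*

These bounds involve no margin and no condition number of the responses.

### 4.2 Necessary Numbers of Steps

One data set shows that all three exponents are sharp.

**Proposition 5.** *Assume Condition (A), $0<\varepsilon\le\varepsilon_0$ and $\nu\le\varepsilon_0\varepsilon$. There are responses for which the local maximum likelihood estimate exists and the following hold.*

*(a) Every minorization sequence with a fixed matrix has $T(\varepsilon)\ge c\varepsilon^{-(2p+1)}$.*

*(b) Every minorization sequence has*
$$
\sup_{\varepsilon\le u\le1}(u/\varepsilon)^{3/2}\,T(u)\ge c\varepsilon^{-(p+1)}.\tag{4.1}
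$$
*The JJ sequence has $T(\varepsilon)\ge c\varepsilon^{-(p+1)}\{\ln(1/\varepsilon)\}^{-1/p}$.*

*(c) Every minorization sequence has $T(\varepsilon)\ge c\varepsilon^{-p}$.*

To interpret (4.1), consider any rule for choosing the matrices. Suppose that it guarantees $T(u)\le\tau(u)$, for a finite nonincreasing function $\tau$, whenever Condition (A) holds and $\nu/\varepsilon_0\le u\le1$. Designs with arbitrarily small $\nu$ exist, so (4.1) gives
$$
\sup_{\varepsilon\le u\le1}(\varepsilon/u)^{p-1/2}\,u^{p+1}\tau(u)\ge c\quad\text{for every }\varepsilon\le\varepsilon_0 .
$$
If $\tau(u)=o(u^{-(p+1)})$ as $u\to0$, the left side tends to zero with $\varepsilon$. No rule therefore has such a guarantee. Table 1 collects the conclusions.

**Table 1.** *Worst-Case Order of $T(\varepsilon)$ under the Assumptions of Propositions 4 and 5*

| Choice of matrices | Order | Sharp up to | Attained by |
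|---|---|---|---|
| One fixed matrix | $\varepsilon^{-(2p+1)}$ | constants | LB |
| Any rule with a guarantee at all accuracies | $\varepsilon^{-(p+1)}$ | logarithms | JJ |
| Tailored to the data and to $\varepsilon$ | $\varepsilon^{-p}$ | logarithms | Proposition 3 |

With $N$ equispaced points in the window, $\varepsilon$ may be taken as a large constant multiple of $1/N$. This corresponds to a bounded deficit in the log-likelihood weighted by $K(z_j)$. In the worst case the LB method then needs order $N^3$ steps for a local linear fit and order $N^7$ steps for a local cubic fit.

### 4.3 Scope of the Results

The polynomial cost comes from the use of global quadratic minorants. By Lemma 3(c) in the Appendix, it suffices to minimize $F$ over a ball of radius $C\varepsilon^{-p}$ in dimension $p+1$. The ellipsoid method does this with $O(\ln(1/\varepsilon))$ evaluations of $F$ and its gradient (Bubeck 2015, Section 2.2).

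Proposition 5 does not cover line searches, momentum, nonquadratic minorants or warm starts. We have not determined the exact logarithmic factors in the last two rows of Table 1. Propositions 1–3 apply to varying-coefficient models, but the three exponents are established only for univariate local polynomials.

## 5 Prediction Error under Bregman Divergence

The responses in Proposition 5 are chosen adversarially, and the gap concerns the whole local polynomial. We now show that the first exponent also appears in the prediction error of the fitted curve when the responses follow the model.

For a concave function $q$, the Bregman divergence is
$$
Q(y,m)=q(m)+q'(m)(y-m)-q(y).
$$
As Fan and Zhang (2005, Section 2.4) observe, the part of the total prediction error that depends on an estimate $\hat m$ is $\sum_iQ(m(X_i),\hat m(X_i))$, where $m$ is the regression function. Let $\Lambda(r)=1/(1+e^{-r})$. Define $\hat m_t(x)=\Lambda(P_{\beta_t}(0))$, where $\beta_t$ is the $t$th LB iterate in the window centered at $x$.

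**Proposition 6.** *Let $X_i=i/n$, let $K$ be the Epanechnikov kernel, and let $h\le1/4$. There is a constant $C_0$, depending only on $p$, with the following property. If $t\ge C_0$ and $nh\ge C_0t^{1/(2p+1)}$, there is a polynomial $\theta$ of degree $p$, depending only on $p$, $t$ and $h$, such that independent Bernoulli responses with $m=\Lambda(\theta)$ satisfy*
$$
\frac1n\sum_{i=1}^nE\,Q(m(X_i),\hat m_t(X_i))\ge c_q\,h\,t^{-1/(2p+1)}
$$
*for every $q$ that is differentiable and strictly concave on $(0,1)$. Here $c_q>0$ depends only on $p$ and $q$.*

The result covers the quadratic, deviance and exponential losses. The local model is exactly correct in every window, yet the bound does not decrease as $n$ grows with $t$ and $h$ fixed. The polynomial $\theta$ becomes steeper as $t$ increases, so this is a worst-case statement over regression functions.

## Appendix: Proofs of Main Results

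**Notations.** Write $F_t=F(\beta_t)$, $G_t=G(\beta_t)$ and $d_t=F_t-F_{t+1}$. For a polynomial $P$, put $\|P\|=\max_{|z|\le1}|P(z)|$. Let $\Omega(r)=\int_0^r\omega(a)\,da$. The entropy of a Bernoulli variable with logit $r$ is
$$
{\rm ent}(r)=\rho(r)-r\rho'(r)=\phi(|r|)+|r|\Lambda(-|r|).
$$
With $H(\beta)=\sum_jw_j\,{\rm ent}(\eta_j)$, equation (2.1) gives
$$
F(\beta)=H(\beta)+\beta^T\nabla F(\beta).\tag{A.1}
$$

We begin with two lemmas that hold for all designs.

**Lemma 1.** *For all real $r$ and $a$:*

*(a) $\rho'(r)=r\omega(r)$ and $\rho(r+a)\le\rho(r)+\rho'(r)a+\omega(r)a^2/2$;*

*(b) $|\Omega(r)|\le\ln(1+|r|)$ and $|\omega(r+a)-\omega(r)|\le(|a|/2)\min\{\omega(r),\omega(r+a)\}$;*

*(c) ${\rm ent}(r)\le\min\{2e^{-|r|/2},\,4(1+|r|)\rho''(r)\}$ and $\rho''(r+a)\ge e^{-|a|}\rho''(r)$.*

*Proof.* Part (a) is the JJ bound. It holds because $y\mapsto\rho(\sqrt y)$ has the decreasing derivative $\omega(\sqrt y)/2$.

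For (b), note first that $\omega(r)\le\min\{1/4,1/(2|r|)\}\le1/(1+|r|)$. For $y>0$,
$$
(y\coth y)'=\frac{\sinh y\cosh y-y}{\sinh^2y}\in[0,1],
$$
where the upper bound is equivalent to $1-e^{-2y}\le2y$. Hence $1/\omega(r)=2r\coth(r/2)$ is 2-Lipschitz. This gives $|\omega(r+a)-\omega(r)|\le2|a|\,\omega(r)\omega(r+a)$, and (b) follows from $\omega\le1/4$.

Part (c) follows from ${\rm ent}(r)\le(1+|r|)e^{-|r|}$, $\rho''(r)\ge e^{-|r|}/4$ and $|(\ln\rho'')'|\le1$. ∎

The next lemma uses the usual comparison argument for gradient descent, as in Ji and Telgarsky (2019).

**Lemma 2.** *The LB sequence satisfies (3.1). Every minorization sequence with a fixed matrix satisfies, with $\eta=\mathbf X\beta_t$,*
$$
\|\eta\|_2^2\le24\,t\sum_jw_je^{-|\eta_j|/3}.\tag{A.2}
$$

*Proof.* Let $|v|^2=v^T\mathbf Mv$. By (2.2), convexity and $\nabla F(\beta_t)=-\mathbf M\Delta_t$,
$$
F_{t+1}-F(b)\le\nabla F(\beta_t)^T(\beta_{t+1}-b)+\tfrac12|\Delta_t|^2=\tfrac12|\beta_t-b|^2-\tfrac12|\beta_{t+1}-b|^2 .
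$$
Summation and monotonicity give $t\{F_t-F(b)\}\le(|b|^2-|\beta_t-b|^2)/2$. For $\mathbf M=\mathbf M_{\rm LB}$ this implies (3.1).

For a general fixed matrix take $b=\beta_t/3$, which yields $|\beta_t|^2\le6t\{F(\beta_t/3)-F_t\}$. Now use $|\beta_t|^2\ge\|\eta\|_2^2/4$ and $\phi(r/3)-\phi(r)\le e^{-|r|/3}$. The left side of the latter inequality is nonpositive when $r\le0$. ∎

### Proof of Proposition 1

Assume $\Delta_t\ne0$, and put $D=\|\mathbf X\Delta_t\|_1>0$. Apply (2.2) with $v=\pm a\Delta_t$, where $a>0$, and add the two inequalities. The gradient terms and the linear part of (2.1) cancel, so
$$
a^2\Delta_t^T\mathbf M_t\Delta_t\ge G(\beta_t+a\Delta_t)+G(\beta_t-a\Delta_t)-2G_t\ge aD-2G_t .
$$
The last step uses $\rho(r+y)+\rho(r-y)\ge(|r+y|+|r-y|)/2\ge|y|$.

The choice $a=4G_t/D$ gives $\Delta_t^T\mathbf M_t\Delta_t\ge D^2/(8G_t)$. By (2.3), $D\le4\sqrt{G_td_t}$. Since $|\rho'|\le1/2$,
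$$
G_{t+1}\le G_t+D/2\le(\sqrt{G_t}+\sqrt{d_t})^2,
$$
which is (2.4). Summing and applying the Cauchy–Schwarz inequality with $\sum_id_i\le\ln2$ gives $\sqrt{G_t}\le\sqrt{\ln2}\,(1+\sqrt t)$. Finally, $\|\mathbf X\beta_t\|_1\le2G_t$. ∎

### Proof of Proposition 2

(a) We use a potential of mirror-descent type. Straszak and Vishnoi (2022) use a related logarithmic potential for damped reweighted least squares. Let $\xi=\mathbf Xb$, $\eta=\mathbf X\beta_t$ and $v=\mathbf X\Delta_t$, and define
$$
V_t=\sum_jw_j\int_{\xi_j}^{\eta_j}(r-\xi_j)\,\omega(r)\,dr\ge0 .
$$
By Lemma 1(b), $V_0\le\|\xi\|_1\ln(1+\|\xi\|_\infty)$. Parts (a) and (b) of that lemma also give
$$
\int_{\eta_j}^{\eta_j+v_j}r\omega(r)\,dr\le\omega(\eta_j)\Big(\eta_jv_j+\frac{v_j^2}2\Big),\qquad
\Big|\int_{\eta_j}^{\eta_j+v_j}\omega(r)\,dr-\omega(\eta_j)v_j\Big|\le\frac{\omega(\eta_j)v_j^2}4 .
$$
With $\mathbf M_t=\mathbf M_{\rm JJ}(\beta_t)$, it follows that
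$$
V_{t+1}-V_t\le\Delta_t^T\mathbf M_t(\beta_t-b)+\Big(\frac12+\frac{\|\xi\|_\infty}4\Big)\Delta_t^T\mathbf M_t\Delta_t .
$$
The first term on the right equals $\nabla F(\beta_t)^T(b-\beta_t)$, which is at most $F(b)-F_t$. By (2.3),
$$
F_t-F(b)\le V_t-V_{t+1}+(1+\|\xi\|_\infty/2)\,d_t .
$$
Sum over the first $t$ steps. Monotonicity and $\sum_id_i\le\ln2$ then give (3.2).

(b) Now let $\beta_i$, $F_i$ and $d_i$ refer to the competing sequence. Summation by parts gives
$$
\sum_{i<t}(i+1)d_i=\sum_{i<t}(F_i-F_t)\le t\bar e .
$$
By the Cauchy–Schwarz inequality, $(\sum_{i<t}\sqrt{d_i})^2\le t\bar e(1+\ln t)$. Proposition 1 therefore shows that $b=\beta_t$ satisfies
$$
\|\mathbf Xb\|_1\le C(1+\bar e\,t\ln t),\qquad \|\mathbf Xb\|_\infty\le\kappa\|\mathbf Xb\|_1\le C\kappa t .
$$
The gap at $b$ is at most $\bar e$. By (3.2), the gap of the JJ sequence at step $t'$ is at most
$$
\bar e+C(\kappa+\ln t)(1+\bar e\,t\ln t)/t' .
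$$
This proves (b). ∎

### Proof of Proposition 3

In this proof $F$ and $H$ are regarded as functions of the logit vector, and adding a scalar shifts the intercept. By exchanging the two classes if necessary, assume $\bar Y=\sum_jw_jY_j\le1/2$. Let $H_0$ be the entropy of a Bernoulli variable with mean $\bar Y$.

Suppose first that $H_0\le\varepsilon$. Then $\bar Y\le\varepsilon$, and the constant logit $\ln\{\varepsilon/(1-\varepsilon)\}$ has loss at most $H_0-\ln(1-\varepsilon)\le2.1\varepsilon$. By (3.1), the LB sequence reaches $F\le3\varepsilon$ within $\lceil\varepsilon^{-1}\ln^2(1/\varepsilon)\rceil$ steps, as required.

Assume from now on that $H_0>\varepsilon$. We construct a path along which $F$ decreases steadily, and then divide it into minorization steps.

*Step 1: a target point.* Let $\tilde F(\lambda)=\min_kF(\lambda\mathbf Xb+k)$, a continuous convex function. Take the smallest $\lambda\in[0,1]$ with $\tilde F(\lambda)\le\max\{F(b),\varepsilon\}$, and let $\xi=\lambda\mathbf Xb+k$ attain the minimum.

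We claim that $H(\xi)\ge\varepsilon$. If $\lambda=0$, then $H(\xi)=H_0$. If $\lambda>0$, then $F(a\xi)\ge\tilde F(a\lambda)>F(\xi)\ge\varepsilon$ for $0\le a<1$. The radial derivative of $F$ at $\xi$ is therefore nonpositive, and (A.1) proves the claim.

The optimal intercept satisfies $\sum_jw_j\Lambda(\xi_j)=\bar Y$, so $|k-{\rm logit}\,\bar Y|\le B$. Lemma 1(c) gives $|{\rm logit}\,\bar Y|\le2\ln(2/\varepsilon)$. Thus
$$
R:=\max(1,\|\xi\|_\infty)\le2B+2\ln(2/\varepsilon).
$$

Put $f(k)=F(\xi+k)$, so that $f'(0)=0$. Logits with $|\xi_j|>2\ln(4/\varepsilon)$ contribute at most $\varepsilon/2$ to $H(\xi)$. Lemma 1(c), applied to the others, gives
$$
f''(0)\ge\frac{\varepsilon}{8\{1+2\ln(4/\varepsilon)\}},\qquad
f'(1)\ge\frac{f''(0)}2\ge\gamma_0:=\frac{\varepsilon}{16\{1+2\ln(4/\varepsilon)\}} .
$$
Define $k_*\in(0,1]$ by $f'(k_*)=\gamma_0$. For $0\le k\le k_*$,
$$
f(k)\le F(\xi)+\gamma_0\le F(b)+2\varepsilon.\tag{A.3}
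$$

*Step 2: the path.* Consider the closed convex set
$$
\mathcal C=\Big\{(\lambda,k):\ 0\le\lambda\le2,\ k\ge0,\ F(\lambda\xi+k)+\frac{9R\lambda+k}{40R}\le\ln2\Big\}.
$$
It contains $(0,0)$. Since $\phi(2r)\le2\phi(r)$, we have $F(2\xi)\le1/5$, so it also contains $(2,0)$. The observations with $Y_j=0$ give $F(\lambda\xi+k)\ge(k-2R)/2$, and hence $k\le4R$ on $\mathcal C$.

The upper boundary $k(\lambda)$ of $\mathcal C$ is therefore continuous and concave on $[0,2]$, with values in $[0,4R]$. The last inequality defining $\mathcal C$ is an equality along it. We have $k(0)=0$, because a constant logit $k\ge0$ has loss $\rho(k)+(1/2-\bar Y)k\ge\ln2$. By concavity, every chord of $k(\cdot)$ within $[0,1]$ has slope at least $k(2)-k(1)\ge-4R$.

Follow the path $\lambda\xi+k(\lambda)$ for $0\le\lambda\le1$, parametrized by $\sigma=9R\lambda+k(\lambda)$. For $\lambda<\lambda'$, the bound on the slopes gives
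$$
\sigma'-\sigma\ge R(\lambda'-\lambda)+|k(\lambda')-k(\lambda)| .
$$
Thus $\sigma$ is strictly increasing in $\lambda$, and every logit is 1-Lipschitz in $\sigma$. Along this part of the path, $F=\ln2-\sigma/(40R)$.

If $k(1)>k_*$, continue by lowering the intercept at unit speed from $\xi+k(1)$ to $\xi+k_*$. On this second part $F$ decreases at rate at least $\gamma_0$.

The whole path has parameter length at most $17R$ and ends at a point covered by (A.3). Along it, $F$ decreases at rate at least $\gamma=\min\{1/(40R),\gamma_0\}$. Each logit $\eta_j$ starts at zero, stays in $[-5R,5R]$, and by concavity is first nondecreasing and then nonincreasing.

*Step 3: division into steps.* Let $\Theta(\sigma)$ be the $w$-weighted average of the total variations of the functions $\Omega(\eta_j)$ up to $\sigma$. It is continuous and nondecreasing, and its final value is at most $3\ln(1+5R)$.

Cut the path into pieces on which $\sigma$ increases by at most $1$ and $\Theta$ by at most $\gamma/2$. This requires at most $17R+6\gamma^{-1}\ln(1+5R)+2$ pieces, which is within the asserted bound.

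Consider a piece from $\beta$ to $\beta+\Delta$, of parameter length $\ell\in(0,1]$. Put $\eta=\mathbf X\beta$ and $v=\mathbf X\Delta$. Then $|v_j|\le\ell$, and Lemma 1(b) gives $\omega(\eta_j)|v_j|\le\frac32|\Omega(\eta_j+v_j)-\Omega(\eta_j)|$. Hence
$$
\Delta^T\mathbf M_{\rm JJ}(\beta)\Delta\le\tfrac34\gamma\ell<F(\beta)-F(\beta+\Delta)\le-\nabla F(\beta)^T\Delta .
$$
So the vector $r=-\nabla F(\beta)-\mathbf M_{\rm JJ}(\beta)\Delta$ has $r^T\Delta>0$. Use the symmetric rank-one update familiar from quasi-Newton methods,
$$
\mathbf M=\mathbf M_{\rm JJ}(\beta)+rr^T/(r^T\Delta).
$$
This matrix dominates $\mathbf M_{\rm JJ}(\beta)$, so it is valid at $\beta$, and it satisfies $\mathbf M\Delta=-\nabla F(\beta)$. Every piece is therefore a minorization step. ∎

The remaining proofs need three facts about polynomial logits.

**Lemma 3.** *Assume Condition (A) with $\nu\le1/(4p)$. Let $\beta\ne0$ and $\eta=\mathbf X\beta$.*

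*(a) $c\|P_\beta\|\le\|\eta\|_1\le\|\eta\|_2\le\|\eta\|_\infty\le\|P_\beta\|$.*

*(b) $H(\beta)/2\le\sum_jw_je^{-|\eta_j|/3}\le C(\|P_\beta\|^{-1/p}+\nu)$.*

*(c) Let $B>0$, and let $b$ minimize $F$ subject to $\|P_b\|\le B$. Then either $F(b)=F^*$ or $F(b)\le C(B^{-1/p}+\nu)$.*

*Proof.* The Remez inequality (Borwein and Erdélyi 1995, Section 5.1) implies that $\|P\|\le(8/|E|)^p\sup_E|P|$ for every polynomial of degree at most $p$ and every $E\subset[-1,1]$ of positive measure. The set $\{z\in[-1,1]:|P_\beta(z)|\le a\}$ consists of at most $p$ intervals. Condition (A) therefore gives
$$
\sum_{j:|\eta_j|\le a}w_j\le8A(a/\|P_\beta\|)^{1/p}+p\nu.\tag{A.4}
$$
For $a=(32A)^{-p}\|P_\beta\|$ the right side is at most $1/2$, which proves the first inequality in (a). The others are immediate.

Integrating (A.4) against $e^{-a/3}\,da/3$ on $(0,\infty)$ proves the second inequality in (b). The first follows from Lemma 1(c).

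In (c), if $\|P_b\|<B$, then $b$ is a global minimizer by convexity. Otherwise $\|P_b\|=B$ and $b^T\nabla F(b)\le0$. Then (A.1) gives $F(b)\le H(b)$, and (b) applies. ∎

### Proof of Proposition 4

By Lemma 3(c), if $\varepsilon_0$ is small enough, there is a vector $b$ with $\|P_b\|\le C\varepsilon^{-p}$ and $F(b)\le F^*+\varepsilon/4$. Parts (a) and (b) follow from (3.1) and (3.2).

For (c), if $F(b)\le1/10$, apply Proposition 3 with $\varepsilon/4$ in place of $\varepsilon$. Otherwise $F^*\ge1/20$. In that case choose a constant radius $B$ for which the bound in Lemma 3(c) is below $1/20$. The constrained minimizer is then a global minimizer, and (3.1) shows that the LB sequence has $T(\varepsilon)\le C/\varepsilon$. ∎

### Proof of Proposition 5

We use two classical facts. Let $P$ have degree at most $p$, and let $a_p$ be its coefficient of $z^p$. For any $\zeta_0<\dots<\zeta_p$,
$$
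a_p=\sum_{l=0}^p\frac{(-1)^{p-l}P(\zeta_l)}{\prod_{i\ne l}|\zeta_l-\zeta_i|},\qquad\|P\|\ge2^{1-p}|a_p|.\tag{A.5}
$$
These are the divided-difference formula and Chebyshev's bound for the leading coefficient.

*The responses.* Put $\delta=16\varepsilon$. Each design point has weight at most $\nu\le\delta/2$. Working from left to right, cut the design into blocks of weight between $\delta$ and $2\delta$, leaving a remainder of weight below $\delta$. For small $\varepsilon_0$, these blocks contain at least $1/\{8(p+1)\delta\}$ disjoint runs of $p+1$ consecutive blocks. One run, $I_0<\dots<I_p$, therefore spans an interval of length $\ell\le16(p+1)\delta$.

Choose $r_l$ strictly between $I_{l-1}$ and $I_l$, and define
$$
P^\circ(z)=L\delta^{-p}\prod_{l=1}^p(z-r_l),
$$
where $L\ge1$ is a constant to be chosen. Set $s_j={\rm sign}\,P^\circ(z_j)$, and then reverse the labels of the two design points adjacent to $r_1$.

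The labels now change sign $p+2$ times, so there are $p+2$ points with alternating labels. Suppose that a polynomial $P$ of degree at most $p$ has $s_jP(z_j)\ge0$ for all $j$. Its divided difference on these $p+2$ points is zero and is a sum of terms of one sign. So $P$ vanishes at all of them, and $P\equiv0$. It follows that $F$ tends to infinity along every ray, and the maximum likelihood estimate exists.

*Nearly optimal logits are large.* At the two reversed points, $|P^\circ|\le L(\ell/\delta)^p\le CL$. By Lemma 3(b), (A.5) and the identity $\phi(-r)=\phi(r)+r$, the loss of $P^\circ$ is at most $C(L^{-1/p}\delta+L\nu)$. Choosing first $L$ large and then $\varepsilon_0$ small gives $F^*\le\varepsilon$.

Let $\beta$ have gap at most $\varepsilon$, so that $F(\beta)\le\delta/8$. In each block $I_l$, the points whose labels were not reversed have total weight at least $\delta/2$. One of them, say $\zeta_l$, has loss at most $1/4<\phi(1)$, and hence $(-1)^{p-l}P_\beta(\zeta_l)\ge1$. By (A.5), $\|P_\beta\|\ge2^{1-p}\ell^{-p}$. Together with Lemma 3(a), this shows that
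$$
F(\beta)-F^*\le\varepsilon\quad\Longrightarrow\quad\min\{\|P_\beta\|,\ \|\mathbf X\beta\|_2,\ G(\beta)\}\ge c\varepsilon^{-p}.\tag{A.6}
$$
We may assume below that $T(\varepsilon)$ is finite.

*Parts (a) and (c).* For a fixed matrix, apply (A.2), Lemma 3(b) and (A.6) at $t=T(\varepsilon)$. They give $c\varepsilon^{-2p}\le CT(\varepsilon)(\varepsilon+\nu)$, which proves (a). Part (c) follows from (A.6) and Proposition 1.

*Part (b).* Put $u_i=2^i\varepsilon$ for $i\ge0$, and note that $T(u)=0$ for $u\ge\ln2$. The steps with $T(u_{i+1})\le t<T(u_i)$ number at most $T(u_i)$, and their decreases $d_t$ sum to at most $2u_i$. Inequality (2.4) and the Cauchy–Schwarz inequality give
$$
\sqrt{G_{T(\varepsilon)}}\le\sqrt{\ln2}+\sum_{i\ge0}\sqrt{2u_iT(u_i)} .
$$
By (A.6), for small $\varepsilon_0$,
$$
\sum_{i\ge0}\sqrt{u_iT(u_i)}\ge c\varepsilon^{-p/2}.\tag{A.7}
$$
If $D$ is the supremum in (4.1), the left side of (A.7) is at most $\sqrt{D\varepsilon}\sum_{i\ge0}2^{-i/4}$. This proves (4.1).

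For the JJ sequence, Proposition 4(b) and the monotonicity of $T$ give $T(u)\le Cu^{-(p+1)}\ln(1/\varepsilon)$ for all $u\ge\varepsilon$. For $J\ge1$, the terms of (A.7) with $u_i>J\varepsilon$ therefore sum to at most $C(J\varepsilon)^{-p/2}\sqrt{\ln(1/\varepsilon)}$. Take $J$ to be a large constant multiple of $\{\ln(1/\varepsilon)\}^{1/p}$, so that this sum is at most half the right side of (A.7). The remaining terms sum to at most $C\sqrt{J\varepsilon T(\varepsilon)}$. Hence $T(\varepsilon)\ge c\varepsilon^{-(p+1)}/J$. ∎

### Proof of Proposition 6

Put $\delta=t^{-1/(2p+1)}$ and $v(x)=(x-1/2)/(h\delta)$, and define
$$
g(x)=\prod_{l=1}^p\{v(x)-l\},\qquad\theta=Lg,
$$
where $L\ge1$ will be fixed at the end. The constants $c$, $C$ and $C_1$ below depend only on $p$, and in particular not on $L$.

For $0\le l\le p$, let $J_l=\{x:l+1/4\le v(x)\le l+3/4\}$. On $J_l$ we have $(-1)^{p-l}g\ge4^{-p}$. If $C_0$ is large, then $(p+1)\delta\le1/2$ and each $J_l$ contains at least $nh\delta/4$ design points.

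Fix a fitting point $x\in J_p$. Its window lies inside $[0,1]$ and satisfies Condition (A) with an absolute $A$ and with $\nu\le\delta\le1/(4p)$. Every design point in $J_0\cup\dots\cup J_p$ has $|z_j|\le1/2$, and so has weight at least $c/(nh)$.

We first bound the size of the iterate. If $\|P_{\beta_t}\|\ge\delta^{-p}$, then (A.2) and Lemma 3 give $\|P_{\beta_t}\|^2\le Ct\delta=C\delta^{-2p}$. Hence, for all responses,
$$
\|P_{\beta_t}\|\le C\delta^{-p}.\tag{A.8}
$$

Next we bound its loss. Define $b$ by $P_b(z)=g(x+hz)$, so that $\|P_b\|$ lies between two constant multiples of $\delta^{-p}$. Since $L\ge1$, Lemma 3(b) gives
$$
EF(b)=\sum_jw_j\big\{\phi(|g(X_j)|)+|g(X_j)|\,\Lambda(-L|g(X_j)|)\big\}\le H(b)\le C\delta .
$$
By (3.1), $EF_t\le C\delta$. By Markov's inequality, $F_t\le4C\delta$ with probability at least $3/4$.

Each design point in $J_l$ has $s_j=(-1)^{p-l}$ with probability at least $1/2$. Since $nh\delta\ge C_0$, Hoeffding's inequality shows that, with probability at least $3/4$, at least a quarter of the points of every $J_l$ have this label.

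Both events hold with probability at least $1/2$, and we now work on their intersection. The points of $J_l$ with label $(-1)^{p-l}$ have total weight at least $c\delta$. Since $\phi(r)\ge-r$, each $J_l$ with $l<p$ contains a design point whose rescaled position $\zeta_l$ satisfies $(-1)^{p-l}P_{\beta_t}(\zeta_l)\ge-C$.

Take $\zeta_p=0$. All distances between the $\zeta_l$ lie in $[\delta/2,(p+1)\delta]$. Solving the identity in (A.5) for its last term, and using (A.8) to bound the leading coefficient, gives $P_{\beta_t}(0)\le C_1$ for a constant $C_1>0$.

Now set $L=4^p(C_1+1)$. Then $m(x)\ge m_2:=\Lambda(C_1+1)$, whereas $\hat m_t(x)\le m_1:=\Lambda(C_1)$. Because $q'$ is strictly decreasing,
$$
Q(m(x),\hat m_t(x))=\int_{\hat m_t(x)}^{m(x)}\{q'(\hat m_t(x))-q'(r)\}\,dr\ge Q(m_2,m_1)>0 .
$$
Thus $E\,Q(m(x),\hat m_t(x))\ge Q(m_2,m_1)/2$ for every $x\in J_p$. There are at least $nh\delta/4$ design points in $J_p$, and $Q\ge0$ elsewhere. The proposition follows with $c_q=Q(m_2,m_1)/8$. ∎
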